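\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{Equal Cell Masses and Diagonal Gram Matrices\\
in Jacobi Weighted Histopolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we consider the matrix of weighted averages of the first $N$
Jacobi polynomials over $N$ cells of angular half-length $\rho$ centered, in
angle, at the Chebyshev nodes. Guessab, Nudo and Serra-Capizzano proved that,
for $N\geq3$, its Gram matrix is diagonal for all $0<\rho<\pi/(2N)$ if and only
if $\alpha=\beta=-1/2$. We give a short proof in which the necessity part
needs neither a formula for a Jacobi polynomial nor a trigonometric sum. When
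the cells fill $[-1,1]$, diagonality forces their masses to be equal, and
Rolle's theorem then identifies the weight. By a separate argument, we show
that, for $N\geq3$, the vanishing of two specific Gram entries at a single
admissible $\rho$ already forces $\alpha=\beta=-1/2$. Finally, we give brief
proofs of the related theorems on endpoint graphs, on the correction of one
column, and on the Chebyshev weight of the fourth kind.

\medskip\noindent
\textbf{Keywords} Histopolation $\cdot$ Gram matrix $\cdot$ Jacobi weights
$\cdot$ Chebyshev polynomials

\smallskip\noindent
\textbf{Mathematics Subject Classification (2020)} 65D05
\end{abstract}

\section{Introduction}

Measurements often record the mean of a function over a region instead of its
value at a point. \textit{Histopolation} reconstructs the function by matching
these means, and \textit{weighted histopolation} does so when they are taken
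against a density. In a polynomial basis, the problem becomes a square linear
system. The most transparent case occurs when the columns of its matrix are
orthogonal, since their lengths are then the singular values.

Bruni Bruno and Erb~\cite{BE} studied unweighted histopolation on cells of
constant angular length. Bruni Bruno and Serra-Capizzano~\cite{BS} showed that
such cells, placed at the Chebyshev nodes, give orthogonal columns in the
Chebyshev basis of the second kind. For weighted derivative data, diagonal Gram
matrices were found by Guessab and Nudo~\cite{GN}. Our starting point is the
work of Guessab, Nudo and Serra-Capizzano~\cite{GNS} on the Jacobi weights
\[
\omega_{\alpha,\beta}(x)=(1-x)^\alpha(1+x)^\beta,\quad \alpha,\beta>-1.
\]
Their exact diagonality result~\cite[Theorems~3 and~4]{GNS} computes the Gram
matrix for $\alpha=\beta=-1/2$. It also shows that, with at least three cells,
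no other Jacobi weight gives a diagonal Gram matrix for all admissible
half-lengths.

In this paper, we give a simpler proof of that result. Sufficiency is a short
cosine computation, which we take from~\cite{GNS} and include in full. The new
argument concerns necessity, for which the only proof known to us is the one
in~\cite{GNS}. There the cells shrink to points, and an estimate shows that the
averages tend to point values. The explicit expressions of
$P_1^{(\alpha,\beta)}$ and $P_2^{(\alpha,\alpha)}$ are then summed over the
nodes, and the two resulting equations are solved in turn. We instead enlarge
the cells until they touch. By the definition of orthogonal polynomials, the
vector of cell masses is then perpendicular to every column except the constant
one. If the columns are orthogonal, the masses must therefore be equal. This
step involves no computation and holds for any weight. The Jacobi form enters
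only at the end, through Rolle's theorem.

The note has the following structure. Section~\ref{sec:main} contains the
complete proof and a consequence for general weights. In
Section~\ref{sec:single}, we strengthen the necessity part to a single
half-length. In Section~\ref{sec:further}, we condense the proofs of the other
four theorems of~\cite{GNS}. No cited result is used in any of the proofs.

\section{Exact diagonality and equal cell masses}
\label{sec:main}

In this section, we prove the exact diagonality theorem. Let
$\omega\in L^1(-1,1)$ be positive almost everywhere, and let $P_0=1,P_1,\ldots$
be orthogonal polynomials for $\omega$, with $\deg(P_k)=k$. For
$\omega=\omega_{\alpha,\beta}$, we use the classical normalization
$P_k(1)=(\alpha+1)_k/k!$, where $(\cdot)_k$ is the rising factorial. Let
$N\geq1$ and set
\[
0<\rho\leq\frac{\pi}{2N},\quad
\tau_i=\frac{(2i-1)\pi}{2N},\quad
I_i=(\tau_i-\rho,\tau_i+\rho),\quad i=1,\ldots,N.
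\]
We call $\rho$ \textit{admissible} if $\rho<\pi/(2N)$. The substitution
$x=\cos\theta$ turns integration against $\omega$ over the cell
$s_i=[\cos(\tau_i+\rho),\cos(\tau_i-\rho)]$ into integration over $I_i$ against
\[
w(\theta)=\omega(\cos\theta)\sin\theta.
\]
The cell masses and the histopolation matrix $H_N\in\mathbb R^{N\times N}$ are
thus
\[
m_i=\int_{I_i}w(\theta)\,d\theta,\quad
[H_N]_{i,k+1}=\frac1{m_i}\int_{I_i}P_k(\cos\theta)w(\theta)\,d\theta,
\quad k=0,\ldots,N-1.
\]
We denote the columns of $H_N$ by $\bs h_0,\ldots,\bs h_{N-1}$, so that
$\bs h_0=(1,\ldots,1)^\top$. The following lemma is the key observation.

\begin{lemma}\label{lem:mass}
If $\rho=\pi/(2N)$ and $H_N^\top H_N$ is diagonal, then $m_1=\cdots=m_N$.
\end{lemma}

\begin{proof}
For $k<N$, the function $P_k(\cos\theta)$ has fewer than $N$ zeros in
$(0,\pi)$. It therefore keeps a strict sign on some $I_i$, and
$\bs h_k\neq\bs0$. Hence the columns form an orthogonal basis of $\mathbb R^N$.
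Since the cells partition $[-1,1]$ up to their endpoints, the vector
$\bs m=(m_1,\ldots,m_N)^\top$ satisfies
\[
\bs m^\top\bs h_k=\int_{-1}^1P_k(x)\omega(x)\,dx=0,\quad k=1,\ldots,N-1.
\]
Thus $\bs m$ is a multiple of the remaining basis vector $\bs h_0$.
\end{proof}

For sufficiency, we need the classical orthogonality of the vectors
\[
\bs u_k=(\cos(k\tau_1),\ldots,\cos(k\tau_N))^\top.
\]

\begin{lemma}\label{lem:cos}
The vectors $\bs u_0,\ldots,\bs u_{N-1}$ are orthogonal, with squared lengths
$N,N/2,\ldots,N/2$.
\end{lemma}

\begin{proof}
For $0<n<2N$, the sum of the entries of $\bs u_n$ is zero, because
\[
2\sin\frac{n\pi}{2N}\sum_{i=1}^N\cos(n\tau_i)
=\sum_{i=1}^N\left(\sin\frac{in\pi}{N}-\sin\frac{(i-1)n\pi}{N}\right)=0.
\]
Now use $2\cos(j\tau)\cos(k\tau)=\cos((j-k)\tau)+\cos((j+k)\tau)$.
\end{proof}

\begin{theorem}[{\cite[Theorems~3 and~4]{GNS}}]\label{thm:main}
Let $\omega=\omega_{\alpha,\beta}$, with $\alpha,\beta>-1$.
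\begin{enumerate}
\item If $\alpha=\beta=-1/2$, then, for every $N\geq1$ and every admissible
$\rho$, the matrix $H_N$ is nonsingular and
$H_N^\top H_N=\operatorname{diag}(\mu_0,\ldots,\mu_{N-1})$, where
\[
\mu_0=N,\quad
\mu_k=\frac N2\left[a_k\frac{\sin(k\rho)}{k\rho}\right]^2,\quad
a_k=\frac{(1/2)_k}{k!},\quad k=1,\ldots,N-1.
\]
\item Conversely, if $N\geq3$ and $H_N^\top H_N$ is diagonal for every
admissible $\rho$, then $\alpha=\beta=-1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $w(\theta)=(1-\cos\theta)^{\alpha+1/2}(1+\cos\theta)^{\beta+1/2}$.

Assume first that $\alpha=\beta=-1/2$. Then $w=1$ and $m_i=2\rho$. Moreover,
$P_k(\cos\theta)=a_k\cos(k\theta)$, since the cosines are orthogonal on
$(0,\pi)$. The identity
\begin{equation}\label{eq:cosint}
\int_{I_i}\cos(k\theta)\,d\theta=\frac{2\sin(k\rho)}{k}\cos(k\tau_i),
\quad k\geq1,
\end{equation}
gives $\bs h_k=a_k\frac{\sin(k\rho)}{k\rho}\bs u_k$ for $1\leq k<N$, and these
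factors are positive because $0<k\rho<\pi/2$. As $\bs h_0=\bs u_0$, the first
statement follows from Lemma~\ref{lem:cos}.

For the converse, $H_N$ is continuous in $\rho\in(0,\pi/(2N)]$, since $w$ is
integrable and the masses are positive. Hence $H_N^\top H_N$ is also diagonal
at $\rho=\pi/(2N)$. By Lemma~\ref{lem:mass}, $w$ then has the same mean on
$I_1$, $I_2$ and $I_3$. Being continuous on $(0,\pi)$, it attains this mean in
each of these disjoint open intervals. By Rolle's theorem, $w'$ has two zeros
in $(0,\pi)$. However,
\begin{equation}\label{eq:logder}
\sin\theta\,\frac{w'(\theta)}{w(\theta)}=\varphi(\cos\theta),\quad
\varphi(x)=\left(\alpha+\tfrac12\right)(1+x)-\left(\beta+\tfrac12\right)(1-x).
\end{equation}
An affine function with two zeros vanishes identically, so
$\alpha=\beta=-1/2$.
\end{proof}

\begin{remark}
The proof explains the bound $N\geq3$: a nonconstant angular Jacobi density $w$
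can take a value twice, but not three times. The bound is sharp. For $N=2$ and
any $\alpha=\beta$, the polynomial $P_1$ is odd and $s_2=-s_1$, so that
$\bs h_0^\top\bs h_1=0$ for every $\rho$.
\end{remark}

Since Lemma~\ref{lem:mass} holds for any weight, it also has a consequence
outside the Jacobi class.

\begin{corollary}\label{cor:general}
Let $\omega\in L^1(-1,1)$ be positive almost everywhere. If $H_N^\top H_N$ is
diagonal at $\rho=\pi/(2N)$ for infinitely many $N$, then
$\omega(x)=c/\sqrt{1-x^2}$ almost everywhere, for some $c>0$.
\end{corollary}

\begin{proof}
Set $F(\theta)=\int_0^\theta w(t)\,dt$. For each such $N$,
Lemma~\ref{lem:mass} gives $F(\theta)=\theta F(\pi)/\pi$ at the points
$\theta=i\pi/N$, $i=0,\ldots,N$. Together these points are dense in $[0,\pi]$.
Hence $F$ is linear and $w$ is constant almost everywhere.
\end{proof}

\begin{remark}
The corollary resembles Posse's theorem, which singles out the Chebyshev weight
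by the equality of the coefficients in each of its Gaussian quadrature rules;
see~\cite{Forster,Gautschi}. Here the cell masses play the role of those
coefficients.
\end{remark}

\section{A characterization from a single half-length}
\label{sec:single}

The proof above uses the whole Gram matrix in the limit $\rho\to\pi/(2N)$,
whereas the proof in~\cite{GNS} uses two of its entries in the limit
$\rho\to0$. In this section, we show that those two entries suffice at any one
admissible $\rho$.

Let $\omega=\omega_{\alpha,\beta}$ and $N\geq3$. Fix an admissible $\rho$, and
consider the conditions
\begin{equation}\label{eq:two}
\bs h_0^\top\bs h_1=\bs h_0^\top\bs h_2=0.
\end{equation}
We write $\Pi_n$ for the polynomials of degree at most $n$. For $q\in\Pi_1$,
let $L_q$ be the piecewise linear interpolant of
\[
g(\theta)=q(\cos\theta)\sin\theta
\]
at the $2N$ knots $\tau_i\pm\rho$, all of which lie in $(0,\pi)$. The next
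lemma combines this interpolant with the classical weighted differentiation
identity for Jacobi polynomials.

\begin{lemma}\label{lem:parts}
If~\eqref{eq:two} holds, then
\begin{equation}\label{eq:parts}
\sum_{i=1}^N\frac1{m_i}\int_{I_i}L_q w'\,d\theta=0
\quad\text{for every }q\in\Pi_1.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:logder}, we have $(gw)'=p(\cos\theta)w$, where
\[
p(x)=xq(x)-(1-x^2)q'(x)+\varphi(x)q(x)\in\Pi_2.
\]
The function $gw=q(\cos\theta)\,\omega_{\alpha+1,\beta+1}(\cos\theta)$ tends to
zero at $0$ and $\pi$. Hence $\int_{-1}^1p\omega\,dx=0$, that is,
$p\in\operatorname{span}\{P_1,P_2\}$. Using~\eqref{eq:two}, and then the
equality of $g$ and $L_q$ at the endpoints of $I_i$, we obtain
\[
0=\sum_{i=1}^N\frac1{m_i}\int_{I_i}(gw)'\,d\theta
=\sum_{i=1}^N\frac1{m_i}\int_{I_i}(L_qw)'\,d\theta
=\sum_{i=1}^N\sigma_i+\sum_{i=1}^N\frac1{m_i}\int_{I_i}L_qw'\,d\theta,
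\]
where $\sigma_i=\frac1{2\rho}\int_{I_i}g'\,d\theta$ is the slope of $L_q$ on
$I_i$. Since $g'$ is a linear combination of $\cos\theta$ and $\cos(2\theta)$,
identity~\eqref{eq:cosint} and Lemma~\ref{lem:cos} give $\sum_i\sigma_i=0$.
\end{proof}

\begin{theorem}\label{thm:single}
Let $\omega=\omega_{\alpha,\beta}$ with $\alpha,\beta>-1$, let $N\geq3$, and
fix $0<\rho<\pi/(2N)$. The following statements are equivalent:
\begin{enumerate}
\item $H_N^\top H_N$ is diagonal;
\item the two conditions~\eqref{eq:two} hold;
\item $\alpha=\beta=-1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the first part of Theorem~\ref{thm:main}, it is enough to derive the third
statement from the second. Suppose that $\varphi$ is not identically zero, and
set $J=(\tau_1-\rho,\tau_N+\rho)$. We find $q\in\Pi_1$ such that $L_qw'$ has
one strict sign on $J$, except possibly at one point. This
contradicts~\eqref{eq:parts}.

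If $w'$ has no zero in $J$, take $q=1$, for which $L_q>0$. Otherwise,
by~\eqref{eq:logder}, $w'$ has exactly one zero $\theta_0\in J$ and changes
sign there. Since $L_q$ depends linearly on $q$ and $\dim\Pi_1=2$, we can
choose $q\neq0$ with $L_q(\theta_0)=0$. This $q$ is nonconstant, because
$L_1>0$. At the knots, $L_q$ has the sign of the strictly monotone function
$q(\cos\theta)$. Therefore $\theta_0$ is the only zero of $L_q$, and $L_q$
changes sign there. The product $L_qw'$ thus has one strict sign on
$J\setminus\{\theta_0\}$.
\end{proof}

\section{Further unisolvence and diagonalization results}
\label{sec:further}

In this section, we give brief proofs of the remaining theorems
of~\cite{GNS}. They are not needed above. The underlying ideas are those
of~\cite{GNS}, and we only remove intermediate steps.

\subsection{The endpoint graph}

Consider $N$ distinct intervals $[x_{\ell_i},x_{r_i}]$, with
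$0\leq\ell_i<r_i\leq N$, on a grid $x_0<\cdots<x_N$. Their interval matrix
$A\in\mathbb R^{N\times N}$ has $A_{ij}=1$ if $\ell_i<j\leq r_i$, and
$A_{ij}=0$ otherwise. Its nonsingularity is the unisolvence condition
of~\cite[Theorem~2]{GN}. The endpoint graph $\mathcal G$ has vertices
$0,\ldots,N$ and edges $\{\ell_i,r_i\}$. The telescoping argument familiar from
network matrices~\cite[Section~13.3]{Schrijver} gives nonsingularity and the
inverse together, without a prior proof that $\mathcal G$ is a tree.

\begin{proposition}[{\cite[Theorems~1 and~2]{GNS}}]
The matrix $A$ is nonsingular if and only if $\mathcal G$ is connected. In that
case, the path from $j-1$ to $j$ is unique, and $[A^{-1}]_{ji}$ equals $1$,
$-1$ or $0$ according as this path steps from $\ell_i$ to $r_i$, steps from
$r_i$ to $\ell_i$, or avoids that edge.
\end{proposition}

\begin{proof}
Let $\bs v_j$ be the row vector of $j$ ones followed by $N-j$ zeros. The $i$-th
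row of $A$ is $\bs v_{r_i}-\bs v_{\ell_i}$. Along any path from $j-1$ to $j$,
the signed sum of the rows telescopes to $\bs v_j-\bs v_{j-1}$, the $j$-th row
of the identity. If $\mathcal G$ is connected, these signs therefore form
$A^{-1}$, and the uniqueness of the inverse gives that of the paths. Otherwise,
let $\mathcal C$ be a component not containing $0$. Since $\bs v_0=\bs0$ and
$\bs v_1,\ldots,\bs v_N$ form a basis, there is a column vector $\bs c$ with
$\bs v_j\bs c=1$ for $j\in\mathcal C$ and $\bs v_j\bs c=0$ for
$j\notin\mathcal C$. Then $\bs c\neq\bs0$ and $A\bs c=\bs0$.
\end{proof}

\subsection{Correction of one column and the fourth kind weight}

\begin{proposition}[{\cite[Theorem~5]{GNS}}]\label{prop:corr}
Let $\bs z_0,\ldots,\bs z_{N-1}$ be orthogonal for an inner product on
$\mathbb R^N$, with squared lengths $\nu_k>0$. Fix $1\leq r<N$, and let
\[
\bs c_0=\eta_0\bs z_0+\eta_r\bs z_r,\quad
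\bs c_k=b_k\bs z_k,\quad k=1,\ldots,N-1,
\]
where $\eta_0$ and all $b_k$ are nonzero. Set
$d_0=\eta_0^2\nu_0+\eta_r^2\nu_r$ and $\lambda=\eta_rb_r\nu_r/d_0$. After
$\bs c_r$ is replaced by $\bs c_r-\lambda\bs c_0$, the vectors $\bs c_k$ are
orthogonal, with positive squared lengths
\[
d_0,\quad d_r=\frac{\eta_0^2b_r^2\nu_0\nu_r}{d_0},\quad
d_k=b_k^2\nu_k,\quad k\neq0,r.
\]
\end{proposition}

\begin{proof}
The replacement is a Gram--Schmidt step in the plane spanned by $\bs z_0$ and
$\bs z_r$, which is orthogonal to the other vectors. It preserves the area of
the parallelogram spanned by $\bs c_0$ and $\bs c_r$, so that
$d_0d_r=\eta_0^2b_r^2\nu_0\nu_r$.
\end{proof}

We now return to the cells $s_i$ of Section~\ref{sec:main}, and write
$T_k(\cos\theta)=\cos(k\theta)$.

\begin{corollary}[{\cite[Theorem~6]{GNS}}]
Let $N\geq2$, let $\rho$ be admissible, and set
\[
D=2\rho^2+\sin^2\rho,\quad \lambda=\frac{\sin^2\rho}{D},\quad
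Q_k(x)=\frac{T_N(x)-T_k(x)}{1-x},\quad k=1,\ldots,N-1.
\]
Then $1,Q_1-\lambda,Q_2,\ldots,Q_{N-1}$ is a basis of $\Pi_{N-1}$. The matrix
$\widehat M_N$ whose columns are the integrals of these polynomials against
$\omega_{1/2,-1/2}$ over the cells satisfies
$\widehat M_N^\top\widehat M_N=\operatorname{diag}(d_0,\ldots,d_{N-1})$, where
\[
d_0=2ND,\quad d_1=\frac{4N\rho^2\sin^2\rho}{D},\quad
d_k=\frac{2N\sin^2(k\rho)}{k^2},\quad k=2,\ldots,N-1.
\]
\end{corollary}

\begin{proof}
Since $T_N(1)=T_k(1)$, we have $Q_k\in\Pi_{N-1}$. Here $w=1-\cos\theta$, so
$Q_k(\cos\theta)w=\cos(N\theta)-\cos(k\theta)$. By~\eqref{eq:cosint} and
$\bs u_N=\bs0$, the moment vectors of $1$ and $Q_k$ are
\[
\bs c_0=2\rho\,\bs u_0-2\sin(\rho)\,\bs u_1,\quad
\bs c_k=-\frac{2\sin(k\rho)}k\,\bs u_k.
\]
Lemma~\ref{lem:cos} and Proposition~\ref{prop:corr}, with $r=1$, give the Gram
matrix. As all $d_k$ are positive, the $N$ polynomials are linearly
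independent.
\end{proof}

\section{Conclusions and Future Work}

In this note, we traced the special role of the first kind Chebyshev weight to
the equality of the cell masses, which diagonality imposes once the cells fill
the interval. This gave a short proof of the characterization in~\cite{GNS},
and a version for general weights when diagonality holds for infinitely many
$N$. For Jacobi weights and $N\geq3$, we also showed that the two
conditions~\eqref{eq:two} at one admissible half-length determine the
parameters.

Two questions seem natural. The first is to describe all weights for which the
Gram matrix is diagonal for a fixed $N$ and every admissible $\rho$. The second
is to make Theorem~\ref{thm:single} quantitative, by bounding the distance of
$(\alpha,\beta)$ from $(-1/2,-1/2)$ in terms of the two Gram entries.

\end{document}
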